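# Tight Bounds for Distributed Sketching of Matchings and Maximal Independent Sets in Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed sketching model, each vertex of a simple $n$-vertex graph uses its neighborhood and public coins to compute one message for a referee. Assadi, Kol, and Oshman (PODC 2020) showed that maximal matching and maximal independent set both need messages of $n^{1/2-o(1)}$ bits. Their hard graphs have very uneven degrees. We ask how much of this hardness survives on *regular* graphs, and find three different answers. A maximal matching can be computed with $\mathrm{polylog}(n)$ bits per vertex. An exact maximum matching takes $\widetilde\Theta(\sqrt n)$ bits. A maximal independent set takes $\Theta(n)$ bits.

More generally, suppose any two degrees differ by at most $k<n$. Then maximum matching has complexity $\widetilde\Theta(\sqrt{(k+1)n})$, where the lower bound is for even $n$ and applies already to testing for a perfect matching. Maximal matching has complexity between $k^{1-o(1)}$ and $\widetilde O(k+1)$. The same proofs show that exact matching in regular graphs has single-pass streaming space complexity $\widetilde\Theta(n^{3/2})$, with or without edge deletions.

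**Keywords:** distributed sketching, regular graphs, matching, maximal independent set, graph streams

## 1 Introduction

We study graph problems in the distributed sketching model. Every vertex of a graph $G$ knows its own ID and the IDs of its neighbors. Using public coins, all vertices simultaneously send a *sketch* to a referee, who must then solve a problem on $G$. Sketches of $n$ bits always suffice. Polylogarithmic sketches suffice for spanning forests [1], cut sparsifiers [2], and $(\Delta+1)$-coloring [4].

Assadi, Kol, and Oshman [6] proved that maximal matching and maximal independent set (MIS) require sketches of size $n^{1/2-o(1)}$. Their construction glues many graphs together along a small set of *public* vertices, leaving the other, *unique*, vertices separate. The public vertices cover almost all edges but can be matched to few unique vertices. The referee is therefore forced to find the rare edges between unique vertices. The MIS bound follows by a reduction.

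This argument depends on an imbalance of degrees, since in a regular graph no small set covers most of the edges. It is not obvious, however, that regularity makes the problems easier. Sampling edges of a regular graph gives a nearly perfect matching, but maximality is an exact requirement that one overlooked edge can violate. Can the lower bounds of [6] be extended to regular graphs? If not, how much imbalance does a hard instance need?

### 1.1 Our Contributions

The *spread* of a graph is $\Delta-\delta$, its maximum degree minus its minimum degree. The players are given an upper bound $k$ on the spread, with $0\le k<n$. The notations $\widetilde O$ and $\widetilde\Theta$ hide $\mathrm{polylog}(n)$ factors.

Our main result determines the cost of exact matching for every spread.

**Result 1.** *On graphs of spread at most $k$, a maximum matching can be computed with public-coin sketches of size $\widetilde O(\sqrt{(k+1)n})$. For even $n$, deciding whether such a graph has a perfect matching requires sketches of size $\Omega(\sqrt{(k+1)n})$.*

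Thus the exponent $1/2$ is the right answer for maximum matching in regular graphs. The protocol is a linear sketch and the lower bound is a two-party reduction. Consequently, the single-pass streaming space complexity is $\widetilde\Theta(n^{3/2}\sqrt{k+1})$ (Corollary 4.6). On general graphs it is $\Theta(n^2)$ [14].

For *maximal* matching, the lower bound of [6] cannot be extended to regular graphs.

**Result 2.** *On graphs of spread at most $k$, a maximal matching can be computed with public-coin sketches of size $\widetilde O(k+1)$. As $k$ grows, sketches of size $k^{1-o(1)}$ are necessary.*

It is the difference between the degrees that matters here, rather than their ratio. For every fixed $\varepsilon>0$ and infinitely many $n$, maximal matching needs $n^{1-o(1)}$ bits even when $\Delta\le(1+\varepsilon)\delta$ (Theorem 4).

For MIS, regularity does not help at all.

**Result 3.** *Any public-coin protocol that computes an MIS of regular graphs requires sketches of size $\Omega(n)$.*

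So the two problems of [6] are exponentially far apart on regular graphs. The lower bounds in Results 2 and 3 also raise the exponent of [6] from $1/2$ to $1$.

### 1.2 Our Techniques

Both protocols recover a sparse subgraph $H$ of $G$. If $H$ lacks the desired matching, then the Tutte–Berge formula gives a set $S$ such that $H-S$ has many odd components. We need $H$ to contain an edge of $G$ between two of these components. In the bipartite double cover of $G$, we place a constant fraction of these *useful* edges in a single cut. The other edges of that cut are *noise*. A degree count shows that the noise is at most a constant times the number of useful edges, plus $O((k+1)n)$.

With $\widetilde O(K)$ bits per vertex, sampling by edge strength finds a useful edge whenever the useful edges form about a $1/K$ fraction of the cut. This step adapts the analysis of Goel, Kapralov, and Khanna [15] for regular bipartite graphs. It is not enough here, since one useful edge may hide among $n$ noise edges. The key observation is that, in the double cover, *a noise edge never shares an endpoint with a useful edge*. Sampling vertices at rate $1/K$ therefore thins the noise by a factor $K^2$, even given that a fixed useful edge survives. This is the source of the square root.

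For maximal matching, we set aside a random reserve of vertices and learn all edges touching it. It then suffices to match every vertex outside the reserve. The resulting slack removes the additive $O((k+1)n)$ term, so a constant $K$ suffices.

Our lower bounds must handle the fact that each edge is seen by two players. We arrange that a vertex which sees any of the random data has only two possible neighborhoods as the query varies. Both of its possible messages can then be written down before the query is chosen. The remaining task is to do this while keeping the degrees balanced.

### 1.3 Related Work

To our knowledge, [6] gives the best published one-round lower bounds for maximal matching and MIS with arbitrary sketches. Assadi, Kol, and Zhang [7] proved multi-round lower bounds. Stronger bounds for linear sketches follow from streaming lower bounds [4, 5, 11, 13]. None of these results is for regular graphs.

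The closest predecessor of our protocols is [15]. It shows that Benczúr–Karger sampling [10] preserves a perfect matching in a regular *bipartite* graph. That case has polylogarithmic sketches (Remark 4.5), whereas Result 1 shows that dropping bipartiteness, or allowing spread one, raises the cost to $\widetilde\Theta(\sqrt n)$. Spanning forests of random induced subgraphs were used for vertex connectivity by Guha, McGregor, and Tench [16] and by Assadi and Shah [8]. We use the same sketch, but to avoid $K^2$ edges as well as $K$ vertices.

Sequential algorithms for maximum matching in regular and almost regular graphs appear in [12, 23]. A recent preprint [24] studies maximal matching under the same spread promise, in node-congested models that permit many rounds of interaction.

Our lower bounds build on earlier constructions. Section 3 is a degree-preserving version of the Index reduction of [14]. Section 5 uses the public and unique vertices of [5, 6] with a different gluing pattern. Section 6 is inspired by the two-copy MIS constructions of [4, 6, 11].

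## 2 Notation and Preliminaries

All graphs are simple, $n$ is sufficiently large, and $\log$ is base two. "With high probability" (w.h.p.) means with probability $1-O(1/n)$.

For $P,Q\subseteq V$, let $e(P,Q)$ be the number of *ordered* pairs $(u,v)\in P\times Q$ with $uv\in E$. Let $\overline P=V\setminus P$, let $\mathrm{vol}(P)$ be the sum of the degrees in $P$, and let $\partial P$ be the set of edges with exactly one endpoint in $P$. A subscript names the graph when it is not $G$.

### 2.1 Communication Model

The IDs are $1,\dots,n$, the referee has no input, and everyone sees the public coins. The size of a protocol is its worst-case message length $b$. At the cost of one bit, we assume all messages have the same length. Our lower bounds allow error $1/3$ of any kind on each input satisfying the promise.

A sketch is *linear* if each message is a linear function of the indicator vector of the sender's edges. The referee can subtract known edges from such a sketch.

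### 2.2 Matchings, Cuts, and Linear Sketches

Let $\mu(G)$ be the size of a maximum matching and $\mathrm{odd}(G)$ the number of components of odd order.

**Proposition 2.1** (Tutte–Berge, see [20]). *$|V|-2\mu(G)=\max_{S\subseteq V}\big(\mathrm{odd}(G-S)-|S|\big)$.*

**Proposition 2.2** ([18]). *For every integer $a\ge1$, a $\kappa$-edge-connected graph on $\nu$ vertices has at most $\nu^{2a}$ cuts of size at most $a\kappa$.*

**Proposition 2.3** ([1]). *For $t\ge1$, there is a linear sketch of size $\widetilde O(t)$ for graphs $\Gamma$ on at most $2n$ vertices with the following guarantee. With probability at least $1-n^{-10}$, the referee recovers a subgraph $\Gamma'$ such that $|\partial_{\Gamma'}X|\ge\min\{t,|\partial_\Gamma X|\}$ for all vertex sets $X$.*

The *strength* of an edge is the largest $\kappa$ such that the edge lies in a $\kappa$-edge-connected subgraph. The following peeling argument is from [16].

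**Lemma 2.4.** *In the setting of Proposition 2.3, a linear sketch of size $\widetilde O(t)$ recovers, with probability at least $1-n^{-8}$, a subgraph of $\Gamma$ containing every edge of strength at most $t$.*

*Proof.* Let $\Gamma^0=\Gamma$, and obtain $\Gamma^{j+1}$ from $\Gamma^j$ by deleting every edge that lies in a cut of size at most $t$. Each change increases the number of components, so the sequence stabilizes within $2n$ steps. All edges that remain have strength greater than $t$.

Use Proposition 2.3 with parameter $t+1$. The sequence does not depend on the coins of the sketch, so by a union bound the same coins work for every $\Gamma^j$. The subgraph recovered from $\Gamma^j$ has the same cuts of size at most $t$ as $\Gamma^j$, with the same edges. The referee subtracts these edges to get the sketch of $\Gamma^{j+1}$, and continues. ∎

### 2.3 Basic Information Theory Facts

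We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information. Besides the chain rule, we use the inequality

$$\mathbb I(\mathsf A;\mathsf B\mid \mathsf C)\le \mathbb I(\mathsf A;\mathsf B\mid \mathsf C,\mathsf D)\qquad\text{whenever }\mathsf A\perp\mathsf D\mid\mathsf C.\tag{1}$$

**Fact 2.5.** *Let $\mathsf X=(\mathsf X_1,\dots,\mathsf X_t)$ have independent blocks, and let $\mathsf J\in[t]$ be uniform and independent of $\mathsf X$. Suppose $\Pi$ is a function of $\mathsf J$ and of an $\ell$-bit string $f(\mathsf X)$. Then $\mathbb I(\mathsf X_{\mathsf J};\Pi\mid\mathsf J)\le \ell/t$.*

*Proof.* The left side is at most $\frac1t\sum_j\mathbb I(\mathsf X_j;f(\mathsf X))\le\frac1t\,\mathbb I(\mathsf X;f(\mathsf X))\le\ell/t$. ∎

In the *Index* problem, Alice holds $m$ bits and sends one message to Bob, who must output the bit at a position known only to him. With public coins and error $1/3$, the message needs $\Omega(m)$ bits [19].

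## 3 A Lower Bound for Maximum Matching

**Theorem 1.** *Let $n$ be even and $0\le k<n$. Deciding whether a graph of spread at most $k$ has a perfect matching requires sketches of size $\Omega(\sqrt{(k+1)n})$. It also requires $\Omega(n^{3/2}\sqrt{k+1})$ space in a single pass over an insertion-only stream. For $k\ge1$, both bounds hold on bipartite graphs.*

### 3.1 A Hard Family of Graphs

We first encode a matrix in a regular graph. For $x\in\{0,1\}^{N\times N}$, the graph $L(x)$ has the $4N$ vertices

$$W=\{u_{i,\alpha},\,v_{i,\alpha}: i\in[N],\ \alpha\in\{0,1\}\}$$

and the edges $u_{i,\alpha}\,v_{j,\alpha\oplus x_{ij}}$ for all $i,j,\alpha$. It is bipartite and $N$-regular. The *special* vertices of a query $(i,j)$ are $u=u_{i,0}$ and $v=v_{j,1}$. They are adjacent if and only if $x_{ij}=1$. The other vertices are *ordinary*.

Let $N$ be the largest even integer at most $\sqrt{(k+1)n}/100$, and let $s=\lfloor n/(8N)\rfloor$. Alice holds matrices $x^1,\dots,x^s$ and builds disjoint copies $L(x^1),\dots,L(x^s)$ on at most $n/2$ vertices. Bob wants the entry $x^c_{ij}$. We identify copy $c$ with $W$, and let $u,v$ be its special vertices.

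Among the vertices outside Alice's copies, fix in advance a *port* $p_w$ for each position $w\in W$. The ports do not depend on $c,i,j$. Bob adds the following edges, using fresh vertices as needed.

**Case $k=0$.** Let $d=N+1$, which is odd. A *knob* is obtained from $K_{d+2}$ by deleting a two-edge path and a perfect matching on the other $d-1$ vertices. The middle vertex of the path is the *root*. It has degree $d-1$, and the other vertices have degree $d$. Removing the root leaves $K_{d+1}$ minus a matching, which has a perfect matching.

1. In every copy other than $c$, add the *twin* edges $u_{a,0}u_{a,1}$ and $v_{a,0}v_{a,1}$ for all $a\in[N]$.
2. Join each vertex $w$ of copy $c$ to $p_w$. For each ordinary $w$, build a knob with root $p_w$.
3. Build a copy of $K_{d+1}$ containing $p_u$ and $p_v$, and delete the edges of a path $z\,p_u\,p_v\,z'$ in it. Join each of these four vertices to the root of its own new knob.

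All vertices used so far have degree $d$. Bob has used $(4N+2)(N+3)+N+2\le n/4$ new vertices, an even number.

**Case $k\ge1$.** Let $d=N$. On each side of the bipartition of copy $c$, split the ordinary vertices into at most $\lceil 2N/k\rceil$ groups of size at most $k$. For a group of size $g$, build a copy of $K_{N+g,N}$ whose larger side contains the ports of the group. Join each ordinary $w$ to $p_w$.

The graph built so far is bipartite, with degrees in $[N,N+k]$. Bob has used at most $8N^2/k+8N\le n/4$ new vertices. Their number is even, since it is $4N-2$ plus a multiple of $2N$.

In both cases, an even number of vertices, at least $n/4\ge 2d$, is still unused. Bob places a $d$-regular bipartite graph on them. Call the resulting graph $G$.

**Claim 3.1.** *$G$ has a perfect matching if and only if $x^c_{ij}=1$.*

*Proof.* The other copies and the last $d$-regular bipartite graph have perfect matchings and are disconnected from the rest, so we ignore them.

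Suppose $k=0$. Each knob has odd order and is attached by a single edge, so every perfect matching uses that edge. The rest of each knob can be matched internally. The forced edges cover all ordinary vertices and $z,p_u,p_v,z'$. What remains is a clique of even order $d-3$ and the two vertices $u,v$, which have no neighbor in that clique.

Suppose $k\ge1$. In a copy of $K_{N+g,N}$, at least $g$ vertices of the larger side must be matched outside the copy. Hence all $g$ port edges are forced, and the remaining $K_{N,N}$ can be matched internally. Only $u$ and $v$ remain.

In both cases, a perfect matching exists exactly when $uv$ is an edge. ∎

### 3.2 The Reduction

*Proof of Theorem 1.* Consider a protocol of size $b$. Given Alice's input, each of her vertices has only two possible neighborhoods. For $k=0$, it has its neighbors in its copy together with either its twin or its port. For $k\ge1$, it has its neighbors in its copy, with or without its port. Alice sends both possible messages of each of her vertices, which takes at most $nb$ bits.

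Bob knows which message of each pair is the right one. He also knows the whole neighborhood of every other vertex. So he can run the referee and, by Claim 3.1, solve Index on $sN^2=\Omega(nN)$ bits. Hence $b=\Omega(N)$.

For streaming, Alice runs the algorithm on her edges and sends its memory to Bob, who continues with his edges. The memory must have $\Omega(nN)$ bits. ∎

## 4 Protocols for Maximum and Maximal Matching

We now show that Theorem 1 is tight up to logarithmic factors, and that maximal matching is much easier. The first protocol only needs the degrees to be close on average.

**Theorem 2.** *Let $0\le k<n$. There is a linear sketch of size $\widetilde O(\sqrt{(k+1)n})$ that w.h.p. yields a maximum matching of any graph with $\sum_v|\deg(v)-d|\le kn$ for some $d\ge0$. In particular, it works for graphs of spread at most $k$.*

**Theorem 3.** *Let $0\le k<n$. There is a linear sketch of size $\widetilde O(k+1)$ that w.h.p. yields a maximal matching of any graph of spread at most $k$.*

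### 4.1 Finding an Edge Among Noise

The following lemma makes no assumption on degrees.

**Lemma 4.1.** *Let $1\le K\le 2n$ be an integer, and let $G$ have at most $n$ vertices. From a linear sketch of size $\widetilde O(K)$, the referee w.h.p. recovers a subgraph $H\subseteq G$ with the following property. For all $P,Q\subseteq V(G)$ with $e_H(P,Q)=0$:*

1. *$K\cdot e(P,Q)\le e(\overline P,\overline Q)$;*
2. *if $e(\overline P,\overline Q)\le K^2$, then $e(P,Q)=0$.*

Let $B$ be the bipartite double cover of $G$. It has a left vertex $v^\ell$ and a right vertex $v^r$ for each $v$, and an edge $u^\ell v^r$ for each ordered adjacent pair $(u,v)$. Player $v$ simulates both $v^\ell$ and $v^r$.

For $X\subseteq V(B)$, call an edge of $\partial_BX$ *forward* if its left endpoint is in $X$, and *backward* otherwise. The set $X(P,Q)=P^\ell\cup\overline Q^{\,r}$ has exactly $e(P,Q)$ forward edges and $e(\overline P,\overline Q)$ backward edges.

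**The sketch.** Let $\lambda=\lceil\log n\rceil$, $\gamma=(K+1)\lambda$, and $\rho=\lceil20\gamma\ln n\rceil$.

1. *Sampling.* For $0\le i<\lambda$, form $\Gamma_i$ by keeping each edge of $B$ independently with probability $p_i=\min\{1,\rho/2^i\}$, using public coins. Apply Lemma 2.4 to $\Gamma_i$ with $t=4\rho$.
2. *Isolation.* Repeat the following $3\lambda$ times. Color the vertices of $B$ independently and uniformly with $4K$ colors. For each ordered pair of colors $(a,a')$, the *block* $(a,a')$ is the subgraph induced by the left vertices of color $a$ and the right vertices of color $a'$. Apply Proposition 2.3 with $t=1$ to every block.
3. Put $uv$ in $H$ whenever $u^\ell v^r$ is recovered in either step.

Each vertex lies in only $4K$ blocks per repetition, so the size is $\widetilde O(K)$. By a union bound, all calls to Lemma 2.4 and Proposition 2.3 succeed w.h.p.

Let $F_i$ be the set of edges whose strength in $B$ lies in $[2^i,2^{i+1})$. The sets $F_0,\dots,F_{\lambda-1}$ partition $E(B)$.

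**Claim 4.2.** *W.h.p., for every $X\subseteq V(B)$ with more than $|\partial_BX|/(K+1)$ forward edges, the sampling step recovers a forward edge of $X$.*

*Proof.* We first show that w.h.p. every edge of $F_i\cap\Gamma_i$ is recovered. Start with the single part $V(B)$. While the subgraph of $B$ induced by some part has a cut with fewer than $2^{i+1}$ edges, split the part along that cut. This uses fewer than $2n$ cuts. The final parts are singletons or induce $2^{i+1}$-edge-connected graphs, so each edge of $F_i$ lies in one of the cuts used.

Each of these cuts has at most $2\rho$ edges in $\Gamma_i$ in expectation. By a Chernoff bound, it has more than $4\rho$ with probability at most $e^{-2\rho/3}$. So w.h.p. none of them has more than $4\rho$, for any $i$. In that case no $(4\rho+1)$-edge-connected subgraph of $\Gamma_i$ is ever split. Thus every edge of $F_i\cap\Gamma_i$ has strength at most $4\rho$ in $\Gamma_i$, and is recovered.

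Next, let $C$ be a component of the graph formed by the edges of $\bigcup_{j\ge i}F_j$. It is $2^i$-edge-connected, being a connected union of such graphs. Call $Y\subseteq V(C)$ *heavy* if more than $|\partial_CY|/\gamma$ edges of $\partial_CY$ are forward and belong to $F_i$. For a heavy $Y$, there is an integer $a\ge2$ with

$$(a-1)2^i\le|\partial_CY|<a2^i .$$

The probability that $\Gamma_i$ misses all these forward edges is zero if $p_i=1$. Otherwise it is at most $e^{-\rho(a-1)/\gamma}\le n^{-20(a-1)}$. By Proposition 2.2, at most $2(2n)^{2a}\le2n^{8(a-1)}$ sets $Y$ have a given value of $a$. Sum over $a$ and over the at most $n\lambda$ pairs $(i,C)$. It follows that w.h.p. every heavy set has a forward edge in $F_i\cap\Gamma_i\cap E(C)$.

Finally, let $X$ be as in the claim. Some $F_i$ contains more than $|\partial_BX|/\gamma$ of its forward edges. For this $i$, the sets $\partial_C(X\cap V(C))$ are disjoint subsets of $\partial_BX$ that together contain these edges. Hence $X\cap V(C)$ is heavy for some $C$, and a forward edge of $X$ is recovered. ∎

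Call an edge of $B$ *exposed* if it is a forward edge of some set $X$ having at most $K$ forward edges and at most $K^2$ backward edges.

**Claim 4.3.** *W.h.p., the isolation step recovers every exposed edge.*

*Proof.* Fix an exposed edge $f$ and one set $X$ that witnesses this. In one repetition, condition on the colors of the endpoints of $f$, and consider the block containing $f$.

Every other forward edge has an endpoint outside $f$, so it lies in this block with probability at most $1/(4K)$. A backward edge has its left endpoint outside $X$ and its right endpoint inside $X$, and the reverse holds for $f$. So it shares no endpoint with $f$, and lies in the block with probability $1/(4K)^2$.

With probability at least $1-\frac14-\frac1{16}>\frac12$, therefore, $f$ is the only edge of its block that crosses $X$. It is then recovered. All $3\lambda$ repetitions fail with probability at most $n^{-3}$, and $B$ has at most $n^2$ edges. ∎

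The last union bound is over edges rather than cuts. This is what allows $P$ and $Q$ to depend on $H$.

*Proof of Lemma 4.1.* Suppose $e_H(P,Q)=0$, so that no forward edge of $X(P,Q)$ was recovered. Claim 4.2 gives part 1. If also $e(\overline P,\overline Q)\le K^2$, then part 1 gives $e(P,Q)\le K$. Every forward edge is then exposed, so by Claim 4.3 there is none. ∎

We next restate the lemma for the partitions that arise from Proposition 2.1.

**Lemma 4.4.** *Let $H$ have the property in Lemma 4.1. Partition $V(G)$ into sets $S,Z,I,C_1,\dots,C_m$, some possibly empty. Call $Z$, each $C_i$, and each single vertex of $I$ a* piece. *Let $x$ be the number of edges of $G$ joining different pieces, and let*

$$y=e(S,S\cup Z)+\sum_i|\partial C_i|.$$

*If no edge of $H$ joins different pieces, then $Kx\le2y$. If in addition $y\le K^2$, then $x=0$.*

*Proof.* Assign each $C_i$ independently and uniformly to one of two unions $C^+$ and $C^-$. Let

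$$P=I\cup C^+,\qquad Q=I\cup C^-\cup Z.$$

Every edge from $P$ to $Q$ joins different pieces, so $e_H(P,Q)=0$. Since $\overline P=S\cup Z\cup C^-$ and $\overline Q=S\cup C^+$,

$$e(\overline P,\overline Q)=e(S\cup Z,S)+e(C^-,S)+e(\overline P,C^+)\le y.$$

Consider an edge joining different pieces. If it has no endpoint in $Z$, each of its two orientations lies in $P\times Q$ with probability at least $1/4$. Otherwise, its orientation toward $Z$ does so with probability at least $1/2$. Some assignment therefore has $e(P,Q)\ge x/2$. Apply Lemma 4.1 to this assignment. ∎

### 4.2 Maximum Matching

*Proof of Theorem 2.* Apply Lemma 4.1 with $K=\lceil\sqrt{3(k+1)n}\,\rceil\ge12$, and output a maximum matching of $H$.

Let $S$ attain the maximum in Proposition 2.1 for $H$. Let $I$ be the set of isolated vertices of $H-S$, and let $C_1,\dots,C_m$ be the other components, $q$ of which are odd. The maximum is nonnegative, so $|S|\le|I|+q$. Define $x$ and $y$ as in Lemma 4.4 with $Z=\emptyset$, and write $\beta=\sum_i|\partial C_i|\le y$.

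Counting edges of $G$ gives $\mathrm{vol}(I)+\beta=e(S,\overline S)+2x$ and $\mathrm{vol}(S)=e(S,S)+e(S,\overline S)$. Write $\mathrm{irr}(A)=\sum_{v\in A}|\deg(v)-d|$. Then

$$y=\mathrm{vol}(S)-\mathrm{vol}(I)+2x\le dq+\mathrm{irr}(S\cup I)+2x.\tag{2}$$

Since $G$ is simple, $d|C_i|-\mathrm{irr}(C_i)\le\mathrm{vol}(C_i)\le|C_i|^2+|\partial C_i|$. An odd $C_i$ has at least three vertices, so dividing by $|C_i|$ gives

$$d\le|C_i|+\tfrac13|\partial C_i|+\mathrm{irr}(C_i).$$

Sum this over the $q$ odd components and substitute in (2). We obtain

$$y\le(k+1)n+y/3+2x.$$

Lemma 4.4 gives $x\le y/6$, and hence $y\le3(k+1)n\le K^2$. The second part of that lemma now gives $x=0$. So $G-S$ and $H-S$ have the same components as vertex sets. By Proposition 2.1,

$$n-2\mu(G)\ge\mathrm{odd}(G-S)-|S|=n-2\mu(H).$$

As $H\subseteq G$, the output is a maximum matching of $G$. ∎

**Remark 4.5.** For regular *bipartite* graphs of positive degree, $K=1$ suffices; this is essentially the argument of [15]. If $H$ has no perfect matching, Hall's theorem gives a set $P$ with $|N_H(P)|<|P|$. Let $Q=V\setminus N_H(P)$. Then $e_H(P,Q)=0$, but $e(P,Q)-e(\overline P,\overline Q)=\mathrm{vol}(P)-\mathrm{vol}(\overline Q)>0$, contradicting Lemma 4.1. So the last sentence of Theorem 1 cannot be extended to $k=0$.

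### 4.3 Maximal Matching

*Proof of Theorem 3.* Let $h=k+\lceil20\ln n\rceil$. Each vertex sends its degree. For each $p=2^{-i}$ with $0\le i\le\log n$, the public coins choose a *reserve* $T$ containing each vertex independently with probability $p$. For every reserve, the players send:

1. the sketch of Lemma 2.4 with $t=10h$, for the graph of edges touching $T$;
2. the sketch of Lemma 4.1 with $K=12$, for the graph $G-T$.

If $\delta<2h$, all degrees are below $3h$, and the first sketch for $p=1$ reveals all of $G$. Otherwise, the referee uses the value of $p$ with $2h\le p\delta<4h$. Then $p\Delta\le5h$. By Chernoff bounds, w.h.p. every vertex has between $h$ and $10h$ neighbors in $T$.

In the graph of edges touching $T$, every subgraph has a vertex of degree at most $10h$. Indeed, take a vertex outside $T$ if there is one, and any vertex otherwise. Thus all strengths are at most $10h$, and the referee learns every edge touching $T$. Let $H$ consist of these edges together with the subgraph recovered from $G-T$.

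It suffices to show that $H$ has a matching covering $\overline T$. The referee can then extend it greedily inside the known graph $G[T]$, and the result is maximal in $G$.

Suppose there is no such matching. In $H$, turn $T$ into a clique, and add one new vertex to this clique if $n$ is odd. The new graph has even order and no perfect matching. By Proposition 2.1, deleting some set $S^+$ leaves at least $|S^+|+2$ odd components, of which at most one meets the clique. So for $S=S^+\cap V$, the graph $H-S$ has more than $|S|$ odd components that avoid $T$.

Among these components, let $I$ be the set of singletons and let $C_1,\dots,C_q$ be the others. Thus $|S|<|I|+q$. Let $S'=S\setminus T$, and let $Z$ consist of the vertices of $\overline T$ outside $S'$, $I$, and all $C_i$. Let $x$ count the edges of $G-T$ joining different pieces of this partition. With boundaries taken in $G$, put

$$\beta=\sum_i|\partial C_i|,\qquad y=e(S,S'\cup Z)+\beta.$$

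This $y$ is at least the corresponding quantity of Lemma 4.4 for $G-T$. Therefore

$$6x\le y.\tag{3}$$

All edges touching $T$ are in $H$. So an edge of $G$ leaving a vertex of $I$ or a set $C_i$ ends either in $S$ or in another piece. Consequently,

$$y+\mathrm{vol}(I)\le e(S,\overline T)+2x\le(\Delta-h)|S|+2x\le\delta|S|+2x.$$

Since $\mathrm{vol}(I)\ge\delta|I|$ and $|S|<|I|+q$, we get $y<\delta q+2x$.

We claim that $|\partial C_i|\ge3\delta/2$ for every $i$. If $|C_i|\le\delta/2$, each of its at least three vertices has at least $\delta/2$ neighbors outside it. Otherwise, each of its more than $\delta/2$ vertices has at least $h\ge3$ neighbors in $T$. This proves the claim.

Hence $\delta q\le2\beta/3\le2y/3$, and so $y<6x$. This contradicts (3). ∎

**Corollary 4.6.** *Consider a single pass over a stream of edge insertions and deletions whose final graph has spread at most $k$. W.h.p., one can compute a maximum matching in $\widetilde O(n^{3/2}\sqrt{k+1})$ space and a maximal matching in $\widetilde O((k+1)n)$ space. For even $n$, the first bound is optimal up to logarithmic factors.*

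*Proof.* Maintain all $n$ linear sketches. The colorings, the reserves, and the coins of the streaming algorithm behind Proposition 2.3 fit within the space bound. Only the per-edge coins of the sampling step do not.

We replace those coins by the output of Nisan's generator [21], as in [2, 17]. By linearity, the final memory is the same as if the edges arrived in sorted order. In that order each coin is read once, so the generator applies, with a logarithmic overhead in space. Optimality follows from Theorem 1. ∎

## 5 A Lower Bound for Maximal Matching

We show that the dependence on $k$ in Theorem 3 is nearly optimal, and that a bound on $\Delta/\delta$ cannot replace the bound on $\Delta-\delta$.

**Theorem 4.** *Fix $\varepsilon>0$. For infinitely many $n$, maximal matching on graphs with $\Delta\le(1+\varepsilon)\delta$ requires sketches of size $n/2^{O(\sqrt{\log n})}$. Moreover, for all sufficiently large $k$ and all $n>k$, maximal matching on graphs of spread at most $k$ requires sketches of size $k/2^{O(\sqrt{\log k})}$.*

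### 5.1 A Hard Distribution

Fix an integer $D\ge5$ with $(D+1)/(D-4)\le1+\varepsilon$. We use the standard clique version of the Behrend and Ruzsa–Szemerédi construction [3, 9, 22].

Let $m$ be large, $M=2^m$, and $t=M^m$. By pigeonhole, there is a set $A\subseteq[M]^m$ of $r\ge M^{m-2}/m$ vectors with the same Euclidean norm. Let $\Lambda=[(D+1)M]^m$ and $\omega=|\Lambda|$. The graph $R$ has vertex set $[D]\times\Lambda$ and is the union of the cliques

$$\{(i,\,j+ia):i\in[D]\},\qquad j\in[M]^m,\ a\in A.$$

An edge determines $a$ and $j$, so these cliques are edge-disjoint. For fixed $j$, the $r$ cliques are vertex-disjoint; call their union $R_j$.

Each $R_j$ is an induced subgraph of $R$. Indeed, an edge between $(i,j+ia)$ and $(i',j+i'a')$ with $i<i'$ gives $i'a'=ia+(i'-i)a''$ for some $a''\in A$. Strict convexity of the Euclidean ball then forces $a=a'$.

Choose a prime $p$ with $D\omega/r<p\le2D\omega/r$, and note that $p>D$. Let $g=p^2r$. We use one copy of $R$ for each $c=(\alpha,\beta)\in\mathbb F_p^2$. There are three kinds of vertices.

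- **Public vertices:** the set $[D]\times\mathbb F_p\times\Lambda$, of size $pD\omega\le g$. In copy $c$, the *home* of a vertex $w=(i,z)$ of $R$ is $h_c(w)=(i,\alpha+\beta i,z)$.
- **Unique vertices:** a set $U_c$ of size $rD$ for each copy $c$, so $gD$ in total.
- **Padding vertices:** a set $Z$ of size $g(D-4)$.

For each $c$ and $j$, fix a permutation $\psi_{c,j}$ of the vertices that swaps $h_c(V(R_j))$ with $U_c$ and fixes everything else.

**Distribution $\mathcal D$:**

1. For each $c$ independently, pick a uniform $\mathsf J_c\in[M]^m$ and a uniform subset $\mathsf X_c$ of $E(R)$.
2. Copy $c$ places each vertex $w$ of $R$ at $\psi_{c,\mathsf J_c}(h_c(w))$ and adds the edges of $\mathsf X_c$.
3. Join every padding vertex to every public and every unique vertex.
4. Assign IDs by a uniformly random bijection $\Sigma$ from the vertices to $[n]$.

A padding vertex has degree between $gD$ and $g(D+1)$. Any other vertex is used by at most $p$ copies, so its degree is between $g(D-4)$ and $g(D-4)+pD\omega\le g(D-3)$. Hence $\Delta\le(1+\varepsilon)\delta$.

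Let $V_c=h_c(V(R))\cup U_c$. Two distinct lines over $\mathbb F_p$ meet at most once, so two copies share homes for at most one value of $i$. The endpoints of an edge of $R$ have different values of $i$. Therefore,

$$\text{every edge with both endpoints in }V_c\text{ is added by copy }c\text{ alone.}\tag{4}$$

### 5.2 The Lower Bound for Distribution $\mathcal D$

By averaging, fix a deterministic protocol of size $b$ that succeeds on $\mathcal D$ with probability at least $2/3$. Let $\Pi$ be its messages. Let $\mathsf Y_c$ be the bits recording which edges of $R_{\mathsf J_c}$ lie in $\mathsf X_c$. Write $\mathsf X,\mathsf Y,\mathsf J$ for the tuples over all copies. The first lemma follows [6, Lemma 3.3].

**Lemma 5.1.** $\mathbb I(\mathsf Y;\Pi\mid\Sigma,\mathsf J)\ge g/2$.

*Proof.* The graph on the unique vertices is a subgraph of $g$ disjoint cliques, described by $\mathsf Y$. In any matching, at least $gD-g(D-4)-g=3g$ unique vertices are unmatched or matched inside their own clique.

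Pair up the unmatched vertices within each clique, leaving at most one per clique. Together with the matched pairs inside cliques, this gives at least $g$ pairs. If the output is a maximal matching, the matched pairs are edges and the other pairs are non-edges.

So, given $\Pi,\Sigma,\mathsf J$ and the event that the protocol is correct, at least $g$ bits of $\mathsf Y$ are determined. Given only $\Sigma$ and $\mathsf J$, the string $\mathsf Y$ is uniform. Charging one bit for the indicator of correctness, the information is at least $2g/3-1\ge g/2$. ∎

**Lemma 5.2.** *For every $c$, we have $\mathbb I(\mathsf Y_c;\Pi\mid\mathsf X_{-c},\Sigma,\mathsf J)\le2D\omega b/t$.*

*Proof.* Let $\tau=\Sigma\circ\psi_{c,\mathsf J_c}$. This bijection is uniform and independent of $(\mathsf X,\mathsf J)$. Conditioning on $(\Sigma,\mathsf J)$ is the same as conditioning on $(\tau,\mathsf J)$. Fix $\tau$, $\mathsf X_{-c}$, and $\mathsf J_{-c}$. This fixes the graph $G_{-c}$ of edges not added by copy $c$, and leaves $\mathsf X_c$ and $\mathsf J_c$ uniform and independent.

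The vertex at which copy $c$ places $w$ has ID $\tau(h_c(w))$, whatever the value of $\mathsf J_c$. The IDs of its neighbors in copy $c$ thus depend only on $\mathsf X_c$. Its other neighbors form the set $Z$ if $w\in V(R_{\mathsf J_c})$, and the set $N_{G_{-c}}(h_c(w))$ otherwise. By (4), both sets lie outside $V_c$, where $\Sigma$ agrees with $\tau$.

Hence this vertex has two possible messages, each a function of $\mathsf X_c$. Let $f(\mathsf X_c)$ list both messages for every $w$, using $2D\omega b$ bits. The remaining vertices touch no edge of copy $c$, so their IDs and messages are functions of $\mathsf J_c$. Thus $\Pi$ is a function of $f(\mathsf X_c)$ and $\mathsf J_c$. Apply Fact 2.5, with one block for each of the $t$ graphs $R_j$. ∎

*Proof of Theorem 4.* By the chain rule, (1), and the two lemmas,

$$\frac{p^2r}{2}\le\mathbb I(\mathsf Y;\Pi\mid\Sigma,\mathsf J)\le\sum_c\mathbb I(\mathsf Y_c;\Pi\mid\mathsf X_{-c},\Sigma,\mathsf J)\le p^2\cdot\frac{2D\omega b}{t}.$$

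So $b\ge r/(4D(D+1)^m)=2^{m^2-O(m)}$. The number of vertices $n_m$ satisfies $r\le n_m\le2gD\le8D^3\omega^2/r$, and hence $n_m=2^{m^2\pm O(m)}$. This proves the first statement.

For the second, take $\varepsilon=1$ and the largest $m$ with $n_m\le k$, and add isolated vertices to reach $n$. The spread is at most $k$, and $k=2^{m^2\pm O(m)}$. ∎

## 6 A Lower Bound for Maximal Independent Set

**Theorem 5.** *Computing an MIS of a regular $n$-vertex graph requires sketches of size $\Omega(n)$.*

Let $N=2\lfloor n/80\rfloor$. We reuse the graphs $L(x)$ of Section 3.1.

**Distribution $\mathcal D_{\mathsf{MIS}}$:**

1. For each $c\in\mathbb Z_5$ independently, pick a uniform matrix $\mathsf X_c\in\{0,1\}^{N\times N}$ and a uniform query $\mathsf J_c\in[N]^2$. Build $L(\mathsf X_c)$ on a fixed set $W_c$ of $4N$ vertices, and let $u_c,v_c$ be its special vertices.
2. Join each ordinary vertex of $W_c$ to all ordinary vertices of $W_{c-1}$ and $W_{c+1}$.
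3. Join each special vertex of $W_c$ to all vertices of $W_{c-2}$ and $W_{c+2}$.
4. Put a fixed $9N$-regular circulant graph on the other $n-20N\ge20N$ vertices.

An ordinary vertex has degree $N+2(4N-2)+4=9N$, and a special vertex has degree $N+8N=9N$. So the graph is regular. Let $\mathsf Y_c$ be the entry of $\mathsf X_c$ at $\mathsf J_c$, which indicates whether $u_cv_c$ is an edge.

**Lemma 6.1.** *For every independent set $I$, there is a $c$ such that $I$ contains no ordinary vertex of $W_c$ and no vertex of $W_{c-2}\cup W_{c+2}$. If $I$ is maximal, then for any such $c$, we have $\mathsf Y_c=0$ if and only if $u_c,v_c\in I$.*

*Proof.* Let $A$ be the set of $c$ for which $I$ contains an ordinary vertex of $W_c$. If $I$ contains a special vertex of $W_c$ for some $c\notin A$, then this $c$ works by step 3.

Otherwise, $I$ meets $W_c$ only for $c\in A$. By step 2, $A$ is an independent set of the five-cycle. So $A\subseteq\{c-1,c+1\}$ for some $c$, and this $c$ works.

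For such a $c$, neither $u_c$ nor $v_c$ has a neighbor in $I\setminus\{u_c,v_c\}$. If they are non-adjacent, maximality puts both in $I$. If they are adjacent, independence forbids this. ∎

*Proof of Theorem 5.* Fix a deterministic protocol of size $b$ that succeeds on $\mathcal D_{\mathsf{MIS}}$ with probability at least $2/3$, and let $\Pi$ be its messages.

Fix $c$, $\mathsf X_{-c}$, and $\mathsf J_{-c}$. The neighborhood of a vertex in $W_c$ is determined by $\mathsf X_c$ and by whether the vertex is special. The neighborhood of any other vertex is determined by $\mathsf J_c$. Hence $\Pi$ is a function of $\mathsf J_c$ and of $8Nb$ bits that depend only on $\mathsf X_c$. By (1) and Fact 2.5,

$$\mathbb I(\mathsf Y_c;\Pi\mid\mathsf J)\le\mathbb I(\mathsf Y_c;\Pi\mid\mathsf J,\mathsf X_{-c})\le\frac{8Nb}{N^2}=\frac{8b}{N}.$$

Let $\theta_c=\Pr[\mathsf Y_c=1\mid\Pi,\mathsf J]$. By Pinsker's inequality, the left side is at least $2\,\mathbb E[(\theta_c-\frac12)^2]$. Therefore $\mathbb E|\theta_c-\frac12|\le2\sqrt{b/N}$.

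By Lemma 6.1, from $\Pi$ and $\mathsf J$ one can name an index $c$ and a guess for $\mathsf Y_c$ that is right whenever the protocol is correct. Any such rule succeeds with probability at most

$$\frac12+\sum_{c\in\mathbb Z_5}\mathbb E\Big|\theta_c-\frac12\Big|\le\frac12+10\sqrt{b/N}.$$

This must be at least $2/3$, so $b\ge N/3600=\Omega(n)$. ∎
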